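# Limits to Perpetual Activation in the Selection of Stationary Autoregressions using the Adaptive Lasso

Claude

*Autonomous unpublished manuscript*

***Abstract***

Arnold and Reinschlüssel [arXiv:2402.16580] ascribe three properties to their information-enriched adaptive Lasso in stationary Dickey–Fuller regressions: the lagged level is activated first, it is never deactivated along the solution path, and the estimator is oracle efficient. We show that no penalty weights deliver all three in general. For one stationary AR(9) process and any fixed number $p\geq8$ of lags, every data-dependent weighting with first activation and the oracle property deactivates the lagged level with probability tending to one. Any two of the properties are attainable in all stationary autoregressions nested in the regression. For the enriched estimator itself, perpetual activation fails in an explicit AR(3), and the number of deactivations can be exponential in $p$. For fixed $p\geq36$, it is at least $(3^{\lfloor p/12\rfloor-2}-1)/2$ with probability tending to one on an open set of stationary autoregressions. With a full-rank design, it never exceeds $(3^p-1)/2$.

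## 1 Introduction

The adaptive Lasso of Zou (2006) attaches a data-dependent weight to each coefficient in the penalty of Tibshirani (1996). Suitable weights give it the oracle property of Fan and Li (2001). Kock (2016) proves this for augmented Dickey–Fuller (ADF) regressions, where keeping or dropping the lagged level $y_{t-1}$ amounts to a verdict on stationarity. Pötscher and Schneider (2009) and, for near-integrated regressors, Reichold and Schneider (2025) show what the oracle property conceals when coefficients drift with the sample size. These results concern one value of the penalty per sample.

Less is known about the entire solution path. Nardi and Rinaldo (2011) examine the order in which lags enter by simulation. Arnold and Reinschlüssel (2024a), henceforth A&R, multiply the least squares (OLS) weight of $y_{t-1}$ by a statistic that vanishes under stationarity. They call the resulting estimator ALIE. For stationary data, they state that ALIE retains the oracle property (their Proposition 1), activates $y_{t-1}$ first (Corollary 1), and does not deactivate it afterwards (Theorem 3, *perpetual activation*). They suggest better weights for the lagged differences as a next step. Their later unit root tests are also read off the path (Arnold & Reinschlüssel, 2024b).

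We ask how much of this any weights can deliver. Our first result is that the three properties are incompatible, even if all weights may depend on the data and on the true parameters. Each pair of properties is attainable. One way to combine perpetual activation with the oracle property is to *increase* the weight of $y_{t-1}$, the reverse of enrichment.

Our second result determines how badly perpetual activation can fail for ALIE: the worst-case number of deactivations is $3^{\Theta(p)}$. The closest earlier result is due to Mairal and Yu (2012), who construct Lasso paths with the maximal number $(3^p+1)/2$ of segments; see Gärtner et al. (2012) for support vector machines. These constructions choose the design and the response freely, and Li and Singer (2018) show that independent perturbations of the design make the Lasso path polynomially short. In an autoregression, the response is a shift of the regressors, and $p+1$ coefficients determine both the limiting Gram matrix and the limiting lag weights. To our knowledge, no exponential bound was available under these constraints. We borrow the use of widely separated scales from the constructions above, and the idea of composing a folding map from Telgarsky (2016).

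Section 2 defines the three properties, and Section 3 states the results. Section 4 works out an example with two lags, and Section 5 concludes. The Appendix contains the proofs.

The lag order $p$ is fixed as $T\to\infty$. An event holds *w.h.p.* if its probability tends to one. True coefficients carry a superscript $\star$. We write $\|\cdot\|$ for the Euclidean norm, $e_j$ for the $j$th unit vector and $\mathrm i$ for the imaginary unit, and we set $\infty\cdot0=0$.

## 2 Solution paths of the adaptive Lasso in autoregressions

The data-generating process (DGP) is

$$\Delta y_t=\rho^\star y_{t-1}+\sum_{j=1}^p\delta_j^\star\Delta y_{t-j}+\varepsilon_t,\qquad p\geq1. \tag{1}$$

**Assumption 1** (Stationarity). *The $\varepsilon_t$ are i.i.d. with mean zero, variance $\sigma^2>0$ and finite fourth moment. The polynomial $(1-z)(1-\sum_j\delta_j^\star z^j)-\rho^\star z$ has no zero with $|z|\leq1$, and $y_t$ is the stationary solution of (1).*

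This implies $\rho^\star<0$. Our examples also satisfy the conditions $\rho^\star>-2$ and $\sum_j\delta_j^\star<1$ of A&R.

Index $x_t:=(y_{t-1},\Delta y_{t-1},\dots,\Delta y_{t-p})'$ and $\beta:=(\rho,\delta')'$ by $0,\dots,p$. Let $\mathcal J:=\{j:\delta_j^\star\neq0\}$ and $\mathcal M:=\{0\}\cup\mathcal J$. Lags outside $\mathcal J$ are called irrelevant. Put

$$\Gamma:=\mathrm E(x_tx_t'),\qquad \widehat\Gamma:=\frac1T\sum_{t=1}^Tx_tx_t',\qquad C(\beta):=\frac1T\sum_{t=1}^Tx_t(\Delta y_t-x_t'\beta).$$

The adaptive Lasso path is

$$\widehat\beta_\ell=(\widehat\rho_\ell,\widehat\delta_\ell')':=\arg\min_\beta\ \frac1T\sum_{t=1}^T(\Delta y_t-x_t'\beta)^2+2\ell\sum_{i=0}^pw_i|\beta_i|,\qquad \ell>0. \tag{2}$$

The penalty parameter of A&R is $\lambda=T\ell$. When $\widehat\Gamma$ is positive definite, as it is w.h.p., $\widehat\beta_\ell$ is the unique solution of the first-order conditions (FOC)

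$$|C_i(\beta)|\leq\ell w_i,\qquad C_i(\beta)=\ell w_i\operatorname{sgn}\beta_i\ \text{ if }\beta_i\neq0. \tag{3}$$

A *rule* is any sequence of random weights $w_0\in(0,\infty)$ and $w_1,\dots,w_p\in(0,\infty]$. Let $\widehat\beta=(\widehat\rho,\widehat\delta')'$ be the OLS estimator. A rule is *enriched* with exponent $\gamma>0$ if $w_j=|\widehat\delta_j|^{-\gamma}$ for $j\geq1$ and $w_0\xrightarrow{p}0$. ALIE uses these lag weights and $w_0=(J_\alpha/|\widehat\rho|)^{\gamma_1}$, with a simulated range statistic $J_\alpha$. It is enriched by Lemma 1 of A&R.

As in A&R and Efron et al. (2004), $y_{t-1}$ is *active* at $\ell$ if its FOC binds, and *inactive* if $|C_0(\widehat\beta_\ell)|<\ell w_0$. The penalties at which it is inactive form an open set containing a half-line. Each bounded component of this set corresponds to one deactivation. Let $N_T$ be the number of such components.

**Definition 1** (Path properties). *At a given DGP, a rule has*

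- **(F)** *first activation, if $\ell^{(1)}:=|C_0(0)|/w_0>\max_{j\geq1}|C_j(0)|/w_j$ w.h.p.;*
- **(P)** *perpetual activation, if $N_T=0$ w.h.p.;*
- **(O)** *the oracle property, if for some possibly data-dependent $\ell_T>0$ the support of $\widehat\beta_{\ell_T}$ is $\mathcal M$ w.h.p. and $\sqrt T(\widehat\beta_{\ell_T}-\beta^\star)_{\mathcal M}\xrightarrow{d}N(0,\sigma^2\Gamma_{\mathcal M\mathcal M}^{-1})$.*

Property (P) is the meaning that A&R give to their Theorem 3: the probability of meeting a deactivation knot vanishes.

## 3 Limits to information enrichment

### 3.1 A score that does not depend on the level weight

Let $\beta^R_\ell=(0,\delta_\ell^{R\prime})'$ solve (2) under the restriction $\rho=0$. Define the *score* $s_T(\ell):=C_0(\beta_\ell^R)$. It does not depend on $w_0$.

**Lemma 1** (Activation and the score). *Let $\widehat\Gamma$ be positive definite.*

1. *$y_{t-1}$ is inactive at $\ell$ if and only if $|s_T(\ell)|<\ell w_0$. Moreover, $\widehat\rho_\ell\neq0$ if and only if $|s_T(\ell)|>\ell w_0$, and then $\widehat\rho_\ell$ has the sign of $s_T(\ell)$.*
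2. *$s_T$ is continuous and piecewise affine, and $N_T\leq(3^p-1)/2$.*

*Proof.* See the Appendix. ∎

Enrichment thus only narrows a band around zero that the score must avoid. At a zero of the score, $y_{t-1}$ is inactive however small $w_0$ is.

To describe the limit of the score, let $c_j:=\mathrm E(\Delta y_t\Delta y_{t-j})$ and $g_j:=\mathrm E(y_{t-1}\Delta y_{t-j})$. Stationarity gives

$$g_0=-c_0/2,\qquad g_{j+1}=g_j+c_j. \tag{4}$$

Define $s(\ell):=g_0-\sum_{j\geq1}g_j\delta_j(\ell)$, where $\delta(\ell)$ minimises

$$\sum_{j,k=1}^pc_{|j-k|}\delta_j\delta_k-2\sum_{j=1}^pc_j\delta_j+2\ell\sum_{j=1}^p|\delta_j^\star|^{-\gamma}|\delta_j|. \tag{5}$$

**Proposition 1** (Paths of enriched rules). *Under Assumption 1, every enriched rule has (F) and satisfies the following.*

1. *If $s(\ell)\neq0$, then $\widehat\rho_\ell$ has the sign of $s(\ell)$ w.h.p. If $s$ changes sign $k$ times, then $N_T\geq k$ w.h.p.*
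2. *There are constants $0<\ell_-<\ell_+$ such that $s<0$ outside $(\ell_-,\ell_+)$ and, w.h.p., $\widehat\rho_\ell<0$ for all $\ell\in(0,\ell_-]\cup[\ell_+,\ell^{(1)})$.*
3. *If $s(\ell)<0$ for all $\ell>0$, then (P) holds.*

*Proof.* See the Appendix. ∎

Parts 2 and 3 recover part of Theorem 3 of A&R. In particular, deactivations can occur only when $\lambda$ is of exact order $T$.

### 3.2 Incompatibility of the three properties

Since the score depends on the lag weights, one might hope to keep it negative by choosing them better. The oracle property rules this out.

**Theorem 1** (Two out of three).

1. *There is a DGP satisfying Assumption 1 with $\mathcal J=\{5,6,7,8\}$ for which the following holds for every fixed $p\geq8$. Every rule with (F) and (O) has $N_T\geq1$ w.h.p. Moreover, there is a constant $a>0$, not depending on the rule, such that w.h.p. $\widehat\rho_\ell\geq0$ throughout some interval $[\ell_*,(1+a)\ell_*]\subset(0,\ell^{(1)})$.*
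2. *For every $p\geq1$, each of the following rules has the stated properties at every DGP satisfying Assumption 1.*

| Rule | $w_0$ | $w_j$, $j\geq1$ | Properties |
|---|---|---|---|
| (a) | any $w_0\xrightarrow{p}0$ | $1/\lvert\widehat\delta_j\rvert$ | (F), (O) |
| (b) | $(\log T)/\lvert\widehat\rho\rvert$ | $1/\lvert\widehat\delta_j\rvert$ | (P), (O) |
| (c) | $1/\lvert\widehat\rho\rvert$ | $T^j$ | (F), (P) |

*Proof.* See the Appendix. ∎

A fitted model with $\widehat\rho_\ell\geq0$ has a unit root or a real explosive root. In part 1, the verdict of stationarity is therefore withdrawn on a range of penalties whose relative length does not vanish.

The proof has two ingredients. The oracle property forces the weights of irrelevant lags to dominate those of relevant lags. We then construct a process for which a path using only the relevant lags starts inside a simplex and can leave it only through a face on which the score is positive.

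**Remark 1.** Rule (a) includes ALIE with $\gamma=1$, for which both properties are due to A&R. Rule (c) admits lags in their natural order, in the spirit of the ordered and hierarchical penalties of Tibshirani and Suo (2016) and Lederer and von Sachs (2026).

### 3.3 The number of deactivations

We next show that the upper bound in Lemma 1 is sharp for ALIE up to the constant in the exponent.

**Theorem 2** (Exponentially many deactivations). *Fix $\gamma>0$ and $p\geq36$, and let $n:=\lfloor p/12\rfloor-2$. There is a non-empty open set of coefficient vectors $\beta^\star\in\mathbb R^{p+1}$ satisfying Assumption 1 at each of which every enriched rule with exponent $\gamma$ satisfies*

$$\frac{3^n-1}{2}\leq N_T\leq\frac{3^p-1}{2}\qquad\text{w.h.p.}$$

*For each such DGP, there are $(3^n+1)/2$ fixed values of $\ell$ at which $\widehat\rho_\ell$ is w.h.p. alternately negative and positive.*

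*Proof.* See the Appendix. ∎

The construction uses a nearly seasonal process. One seasonal lag explains almost all of $\Delta y_t$. What remains is a Lasso problem whose weights can be set independently of its Toeplitz Gram matrix. In that problem, each additional pair of lags triples the number of oscillations of the score.

**Remark 2.** The processes in both theorems are close to the boundary of the stationary region, and we give no bound on the sample size at which the effects appear. Theorem 2 concerns enriched rules, whereas part 1 of Theorem 1 covers all rules.

## 4 An example with two lags

For ALIE, two lags suffice for a failure of (P). Let $p\geq2$ and $\gamma\geq1$, and consider

$$\Delta y_t=-0.05\,y_{t-1}+0.3\,\Delta y_{t-1}-0.9\,\Delta y_{t-2}+\varepsilon_t. \tag{6}$$

The coefficients in levels are $(1.25,-1.2,0.9)$. The Durbin–Levinson recursion produces them from the partial autocorrelations $(34/53,-15/38,9/10)$, so the process is stationary. Multiplying (6) by $\Delta y_{t-1}$ and by $\Delta y_{t-2}$, taking expectations and using (4) gives

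$$c_1/c_0=11/76,\qquad c_2/c_0=-1351/1520,\qquad g_2/c_0=49/76.$$

At $\delta=(0,-0.8)'$, the covariances of the residual with the two lags are $99c_0/380$ and $-27c_0/304$. Their absolute ratio is $44/15$, which is below the ratio $3^\gamma$ of the limiting weights. Any further lags have infinite weight in (5). Hence this $\delta$ minimises (5) at $\ell_0=0.9^\gamma\cdot27c_0/304$, and

$$s(\ell_0)=c_0\Big(-\frac12+\frac45\cdot\frac{49}{76}\Big)=\frac{3c_0}{190}>0.$$

By Proposition 1, w.h.p. ALIE deactivates $y_{t-1}$ at least twice and fits an explosive model at $\lambda=T\ell_0$.

**Remark 3.** This contradicts Theorem 3 of A&R as a statement about deactivation knots or data-dependent penalties. Its proof shows that both sides of the FOC vanish after division by $T$, but this does not make the FOC binding. A&R allow for sign changes of $\widehat\rho_\ell$ and treat them as isolated points at which $y_{t-1}$ stays active. By Lemma 1, every sign change entails an open interval of inactivity. We make no claim on whether a deterministic sequence of penalties falls into these intervals.

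## 5 Conclusion

Penalty weights can secure any two of first activation, perpetual activation and the oracle property in all stationary autoregressions nested in the regression. With eight or more lags, they cannot secure all three. For the information-enriched estimator, the verdict on stationarity can reverse exponentially often in $p$ along one path.

These reversals occur at penalties of order $T$. They do not affect the oracle property of ALIE or the first activation of $y_{t-1}$, but they limit its robustness to restrictive tuning. Open questions include the smallest lag order at which the three properties conflict, the exact exponent in Theorem 2, and whether exponential growth persists when the roots are bounded away from the unit circle.

## Appendix: Proofs

The proofs follow the order of the main text, and auxiliary lemmas appear where they are first needed.

Under Assumption 1, $\Gamma$ is positive definite, sample second moments converge in probability to their expectations, and $\sqrt T\,C(\beta^\star)\xrightarrow{d}N(0,\sigma^2\Gamma)$; see Brockwell and Davis (1991, Chapter 8). Fix a constant $B$ such that w.h.p. the eigenvalues of $\widehat\Gamma$ lie in $[1/B,B]$ and $T^{-1}\sum_t(\Delta y_t)^2\leq B$. After the proof of Lemma 1, we work on this event.

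**Proof of Lemma 1.**

1. Let $w_0\geq0$ and $d:=\widehat\beta_\ell-\beta^R_\ell$. Then $d'\widehat\Gamma d=\sum_id_i\{C_i(\beta^R_\ell)-C_i(\widehat\beta_\ell)\}$. Both vectors satisfy (3) for $i\geq1$, so these summands are non-positive. Hence

$$d'\widehat\Gamma d\leq\widehat\rho_\ell\,s_T(\ell)-\ell w_0|\widehat\rho_\ell|. \tag{A1}$$

If $|s_T(\ell)|\leq\ell w_0$, then $d=0$ and $C_0(\widehat\beta_\ell)=s_T(\ell)$. Otherwise $\beta^R_\ell$ violates (3), so $d\neq0$ and (A1) gives $\widehat\rho_\ell s_T(\ell)>0$. Both claims follow.

2. A Lasso path with $p$ linearly independent regressors is continuous and consists of at most $(3^p+1)/2$ affine pieces (Mairal & Yu, 2012, Lemma 2 and Proposition 1). This applies to $\delta^R_\ell$ after rescaling the lags and deleting those with infinite weight. On each piece, $|s_T(\ell)|-\ell w_0$ is convex, so it is negative on at most one interval. The inactive set thus has at most $(3^p+1)/2$ components, one of which is unbounded. ∎

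**Lemma 2** (Uniform bounds). *The following hold for all weights.*

1. *Every Lasso solution $\beta$ on a subset of the regressors has $|C_i(\beta)|\leq B$ for all $i$. In particular, $\beta_j=0$ if $\ell w_j>B$.*
2. *On a piece where $\delta_\ell^R$ has support $A$, we have $|s_T'(\ell)|\leq B^2\sum_{j\in A}w_j\leq pB^3/\ell$.*
3. *Let $\beta^0_\ell$ solve (2) with $w_0=0$. If its level coefficient $\rho^0_\ell$ is negative, then $s_T(\ell)\leq\rho_\ell^0/B$.*

**Proof.** The mean squared residual of a Lasso solution is at most that of $\beta=0$, so Cauchy–Schwarz gives part 1. Differentiating (3) gives $s_T'(\ell)=\widehat\Gamma_{0A}\widehat\Gamma_{AA}^{-1}(w_j\operatorname{sgn}\delta^R_{\ell,j})_{j\in A}$. Since $\ell w_j\leq B$ on $A$, part 2 follows. Part 3 follows from (A1) with $w_0=0$. ∎

**Lemma 3** (Continuity). *Let $F_m(h):=h'G_mh-2q_m'h+2\sum_ju_{m,j}|h_j|$, with $G_m$ positive semi-definite and $u_{m,j}\in[0,\infty]$. Suppose that $G_m\to G$, $q_m\to q$ and $u_{m,j}\to u_j\in[0,\infty]$, and that the corresponding function $F$ satisfies $F(h)\to\infty$ as $\|h\|\to\infty$. Then, for large $m$, minimisers of $F_m$ exist and are uniformly bounded, and all their limit points minimise $F$.*

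**Proof.** We have $F_m\to F$ pointwise, and $F(h)\leq\liminf F_m(h_m)$ whenever $h_m\to h$. Choose $R$ such that $F>0$ on the sphere of radius $R$. By compactness, $F_m>0$ on that sphere for large $m$. As $F_m$ is convex and $F_m(0)=0$, the closed set $\{F_m\leq0\}$ lies inside the sphere. If minimisers $h_m$ converge to $h$, then $F(h)\leq\liminf F_m(h_m)\leq\lim F_m(\tilde h)=F(\tilde h)$ for every $\tilde h$. ∎

In particular, the minimiser is continuous in $(G,q,u)$ wherever $G$ is positive definite.

**Proof of Proposition 1.** We have $C_0(0)\xrightarrow{p}g_0<0$ and $|C_j(0)|\leq B$. Hence (F) holds whenever $w_0/\min_{j\geq1}w_j\xrightarrow{p}0$, and so for every enriched rule.

1. Lemma 3 gives $s_T(\ell)\xrightarrow{p}s(\ell)$, while $\ell w_0\xrightarrow{p}0$. The sign claim follows from Lemma 1. Between two penalties at which $\widehat\rho_\ell$ has opposite signs, $s_T$ has a zero. This zero belongs to a component of the inactive set lying between the two penalties.

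2. Comparing the criterion with $w_0=0$ at $\beta_\ell^0$ and at $\beta^\star$ gives

$$B^{-1}\|\beta_\ell^0-\widehat\beta\|^2\leq B\|\beta^\star-\widehat\beta\|^2+2\ell\sum_{j\in\mathcal J}w_j|\delta_j^\star|.$$

The sum converges in probability to a constant. For a small constant $\ell_->0$, therefore, w.h.p. $\rho_\ell^0\leq\rho^\star/2$ on $(0,\ell_-]$. With $b:=|\rho^\star|/(2B)$, Lemma 2 gives w.h.p.

$$s_T(\ell)\leq-b\qquad\text{for all }\ell\in(0,\ell_-]. \tag{A2}$$

This bound does not involve $w_0$. For a large constant $\ell_+$, w.h.p. $\ell_+w_j>B$ for all $j\geq1$, so $s_T=C_0(0)<0$ on $[\ell_+,\infty)$. Lemma 1 and the convergence of $s_T$ give the claims.

3. By Lemma 2, the $s_T$ are uniformly Lipschitz on $[\ell_-,\ell_+]$. They thus converge uniformly in probability to the continuous negative function $s$ there. Together with part 2, this shows that w.h.p. $y_{t-1}$ is active exactly on $(0,\ell^{(1)}]$. ∎

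**Lemma 4** (Realisation). *Let $D(z)=1-\sum_{j=1}^pd_jz^j$ be real, with no zero in $|z|<1$. Suppose that its zeros on the unit circle are simple and equal to $e^{\pm\mathrm i\omega_k}$, $k=1,\dots,r$, where $r\geq1$ and $0<\omega_k<\pi$. Let $\mu_1,\dots,\mu_r>0$ sum to one. There is a sequence of DGPs satisfying Assumption 1, with $\rho^\star>-2$ and $\sum_j\delta_j^\star<1$, along which*

$$\delta^\star\to d,\qquad c_j/c_0\to\sum_k\mu_k\cos j\omega_k\quad\text{for every }j.$$

*If $r=1$, then $\delta^\star$ can be chosen with the same support as $d$.*

**Proof.** Obtain $D_\zeta$ from $D$ by replacing the factors $1-e^{\pm\mathrm i\omega_k}z$ with $1-(1-\zeta\nu_k)e^{\pm\mathrm i\omega_k}z$, where $\nu_k^{-1}:=\mu_k|D'(e^{\mathrm i\omega_k})|^2$. For small $\zeta>0$, the polynomial $D_\zeta$ has no zero in $|z|\leq1$, and hence $D_\zeta(1)>0$.

The Poisson kernel $(1-x^2)|1-xe^{\mathrm i\omega}|^{-2}$ is an approximate identity as $x\uparrow1$. As $\zeta\downarrow0$, the measure $\zeta|D_\zeta(e^{\mathrm i\omega})|^{-2}\mathrm d\omega/(2\pi)$ therefore converges weakly to atoms at $\pm\omega_k$ of mass

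$$\frac{1}{2\nu_k|D'(e^{\mathrm i\omega_k})|^2}=\frac{\mu_k}2.$$

If $r=1$, take $D_\zeta(z):=D((1-\zeta)z)$ instead. This preserves the support and gives the same limit after normalisation.

Now fix $\zeta$, take $\delta^\star$ from $D_\zeta$, and let $\rho^\star\uparrow0$. The zero of $(1-z)D_\zeta(z)-\rho^\star z$ near one is $1-\rho^\star/D_\zeta(1)+O(\rho^{\star2})>1$. The polynomial thus factors as $(1-\varrho z)\widetilde D(z)$ with $\varrho\uparrow1$ and $\widetilde D\to D_\zeta$, and Assumption 1 eventually holds. Since $|1-z|\leq2|1-\varrho z|$ on the unit circle, the spectral density of $\Delta y_t$ converges boundedly, for $\omega\neq0$, to $\sigma^2|D_\zeta(e^{\mathrm i\omega})|^{-2}/(2\pi)$. A diagonal sequence has the required properties. ∎

**Lemma 5** (Oracle weights separate). *Under Assumption 1, (O) implies $w_j/\sum_{i\in\mathcal M}w_i\xrightarrow{p}\infty$ for every irrelevant lag $j$.*

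**Proof.** Let $\widetilde\beta$ be the OLS estimator on $\mathcal M$, padded with zeros. Put $\varsigma:=\operatorname{sgn}\beta^\star_{\mathcal M}$ and $\bar w:=\sum_{i\in\mathcal M}w_i$. By (O), $\widehat\beta_{\ell_T}$ has the true sign pattern w.h.p. In that case $\bar w<\infty$, and (3) gives

$$\widehat\Gamma_{\mathcal M\mathcal M}(\widetilde\beta-\widehat\beta_{\ell_T})_{\mathcal M}=\ell_T(w_i\varsigma_i)_{i\in\mathcal M}. \tag{A3}$$

Let $X_T:=\sqrt T\varsigma'\widehat\Gamma_{\mathcal M\mathcal M}(\widetilde\beta-\beta^\star)_{\mathcal M}$, and define $Z_T$ likewise from $\widehat\beta_{\ell_T}$. By (O), they have the same Gaussian limit, so $\mathrm E(\arctan X_T-\arctan Z_T)\to0$. By (A3), $X_T-Z_T=\sqrt T\ell_T\bar w\geq0$ w.h.p. The bounded difference of arctangents thus tends to zero in probability. Tightness gives $\sqrt T\ell_T\bar w\xrightarrow{p}0$, and (A3) gives $\widehat\beta_{\ell_T}-\widetilde\beta=o_p(T^{-1/2})$.

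For irrelevant $j$, it follows that

$$\sqrt T\,C_j(\widehat\beta_{\ell_T})=\sqrt T\,C_j(\widetilde\beta)+o_p(1)\xrightarrow{d}N\big(0,\sigma^2(\Gamma_{jj}-\Gamma_{j\mathcal M}\Gamma_{\mathcal M\mathcal M}^{-1}\Gamma_{\mathcal Mj})\big),$$

and this variance is positive. By (3), $w_j/\bar w\geq|\sqrt T\,C_j(\widehat\beta_{\ell_T})|/(\sqrt T\ell_T\bar w)\xrightarrow{p}\infty$. ∎

**Proof of Theorem 1, part 1.**

*Step 1: the process.* Let $H(z):=3z^7+3z^6-4z^5$. By implicit differentiation, the zero of $1+z^8+\eta H(z)$ near a zero $z_0$ of $1+z^8$ is

$$z_0\exp\{\eta H(z_0)/8+O(\eta^2)\}.$$

For $\arg z_0=\pi/8,\ 3\pi/8,\ 5\pi/8,\ 7\pi/8$, the real parts of $H(z_0)$ are $-3.36$, $-2.72$, $6.96$ and $-0.88$ to two decimals. To the same accuracy, $\operatorname{Im}H(e^{\mathrm i\pi/8})=-0.43$. For small $\eta>0$, the zeros of smallest modulus are therefore a single pair of simple zeros $Re^{\pm\mathrm i\theta}$ with $\pi/9<\theta<\pi/8$.

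Apply Lemma 4 with $r=1$ to $D(z):=1+(Rz)^8+\eta H(Rz)$. This yields DGPs with $\mathcal J=\{5,6,7,8\}$ and $c_j/c_0\to\cos j\theta$. By (4) and the product formulas for sine and cosine,

$$\frac{g_k}{c_0}\to\frac{\sin((k-\frac12)\theta)}{2\sin(\theta/2)},\qquad \frac{c_j}{c_0}+\frac{c_{|j-k|}}{2g_k}\to\frac{\cos((j-\frac12)\theta)\,\sin k\theta}{\sin((k-\frac12)\theta)}.$$

For $j\in\mathcal J$, both $j\theta$ and $(j-\frac12)\theta$ lie in $(\pi/2,\pi)$. For $j,k\in\mathcal J$, the first limit is thus positive, while the second limit and $\cos j\theta$ are negative. We can therefore fix a DGP from the sequence, and then a small $\kappa>0$, such that

$$g_k>0,\qquad c_j<-\kappa,\qquad c_j+c_{|j-k|}\frac{\kappa+c_0/2}{g_k}<-\kappa\qquad(j,k\in\mathcal J). \tag{A4}$$

*Step 2: the simplex.* Let $K$ be the set of vectors $\beta$ supported on $\mathcal J$ with $\beta\leq0$ and $C_0(\beta)\leq\kappa$. By (A4), $K$ is w.h.p. the simplex with vertices

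$$0\qquad\text{and}\qquad-\frac{\kappa-C_0(0)}{\widehat\Gamma_{0k}}\,e_k,\quad k\in\mathcal J.$$

At these vertices, $C_j$ converges in probability to the left-hand sides of the last two inequalities in (A4). Since $C_j$ is affine, w.h.p.

$$C_j(\beta)\leq-\kappa\qquad\text{for all }\beta\in K,\ j\in\mathcal J. \tag{A5}$$

This event does not involve the weights.

*Step 3: leaving the simplex.* Let $\beta^{\mathcal J}_\ell$ solve (2) using only the lags in $\mathcal J$. This path is continuous and equals zero for large $\ell$. Let $\ell_*$ be the infimum of all $\ell>0$ such that

$$C_0<\kappa\qquad\text{and}\qquad C_j<0\ \text{ for all }j\in\mathcal J \tag{A6}$$

hold along this path on $[\ell,\infty)$.

For $\ell>\ell_*$, (3) and (A6) imply $\beta_\ell^{\mathcal J}\in K$. Then (3) and (A5) give $\ell w_5\geq\kappa$. As $w_5<\infty$ w.h.p. by (O), we have $\ell_*\geq\kappa/w_5>0$. By continuity, $\beta_{\ell_*}^{\mathcal J}\in K$, and one of the inequalities in (A6) is an equality at $\ell_*$. By (A5), it must be the first, so $C_0(\beta_{\ell_*}^{\mathcal J})=\kappa$.

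*Step 4: conclusion.* By Lemma 5, w.h.p. $\ell_*w_j\geq\kappa w_j/w_5>B$ for all irrelevant $j$. Lemma 2 then gives $\beta^R_{\ell_*}=\beta^{\mathcal J}_{\ell_*}$, so $s_T(\ell_*)=\kappa$. Part 2 of Lemma 2 shows that $s_T>0$ on $[\ell_*,(1+a)\ell_*]$, where $a:=\kappa/(pB^3)$. By Lemma 1, $\widehat\rho_\ell\geq0$ on this interval.

Under (F), w.h.p. $s_T=C_0(0)<0$ on $[\ell^{(1)},\infty)$ and $y_{t-1}$ is active at $\ell^{(1)}$. The interval thus lies below $\ell^{(1)}$, and $s_T$ has a zero in $(\ell_*,\ell^{(1)})$. There $y_{t-1}$ is inactive, so $N_T\geq1$. ∎

**Proof of Theorem 1, part 2.** Rules (a) and (c) have (F) because $w_0/\min_{j\geq1}w_j\xrightarrow{p}0$.

*(O) for rules (a) and (b).* This is the usual argument, cf. Zou (2006). Take $\ell_T=T^{-3/4}$. The Lasso solution on $\mathcal M$ differs from $\widetilde\beta$ by at most $B\ell_T\sum_{i\in\mathcal M}w_i=o_p(T^{-1/2})$. At this solution, each irrelevant $j$ has $C_j=O_p(T^{-1/2})$, whereas $\sqrt T\ell_Tw_j=T^{1/4}/|\sqrt T\widehat\delta_j|\xrightarrow{p}\infty$. It therefore satisfies (3) w.h.p., which proves (O).

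*(P) for rule (b).* Since $w_0\xrightarrow{p}\infty$, (A2) shows that w.h.p. $|s_T(\ell)|-\ell w_0\geq0$ on $(0,b/w_0]$. For irrelevant $j$, we have $w_j/w_0\xrightarrow{p}\infty$. By Lemma 2, w.h.p. the support of $\delta_\ell^R$ lies in $\mathcal J$ for all $\ell\geq b/w_0$, and there $|s_T'|\leq B^2\sum_{j\in\mathcal J}w_j<w_0$. Hence $|s_T(\ell)|-\ell w_0$ is strictly decreasing on $[b/w_0,\infty)$, and $N_T=0$.

*(P) for rule (c).* For each $\ell$, at most one of the numbers $\ell T^j$ lies in $(T^{-1/2},T^{1/2})$. Uniformly in $\ell$, the lag penalties thus approach, in the compact space $[0,\infty]^p$, the set of vectors $(0,\dots,0,u,\infty,\dots,\infty)$ with $u\in[0,\infty]$.

Consider the population problem with such penalties, with $u$ in position $k$ and $\rho$ unpenalised. Its coefficient $\delta_k$ lies between zero and the least squares value, and the unpenalised coefficients are affine in $\delta_k$. Its level coefficient therefore lies between those of the population ADF$(k-1)$ and ADF$(k)$ regressions.

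By the Durbin–Levinson recursion, the ADF$(k)$ level coefficient is $-\prod_{i=1}^{k+1}(1-\varphi_i)<0$, where $\varphi_i\in(-1,1)$ are the partial autocorrelations of $y_t$. Lemma 3 and compactness now show that w.h.p. $\sup_\ell\rho_\ell^0$ is below a negative constant. By Lemma 2, w.h.p. $s_T\leq-b'$ everywhere, for a constant $b'>0$.

For $\ell\leq B/T$, we have $\ell w_0<b'$ w.h.p., so $y_{t-1}$ is active. For $\ell\geq B/T$, the score is constant. Hence $N_T=0$. ∎

For Theorem 2, fix $n\geq1$ and put

$$M:=4n+8,\qquad\mathcal L:=\{8,12,\dots,M\}\cup\{11,15,\dots,M-1\}.$$

For $\epsilon>0$, define $\bar c_0:=1$,

$$(\bar c_1,\bar c_3,\bar c_4,\bar c_5):=\big(-\tfrac32\epsilon,\ 6\epsilon^3,\ -3\epsilon^4,\ \tfrac32\epsilon^5\big),\qquad\bar c_{10}:=-\tfrac12-\bar c_1-\bar c_3-\bar c_4-\bar c_5,$$

and $m_1:=(\epsilon-1)/2$, $m_{M-1}:=-\epsilon/2$, $m_M:=1$. All other $\bar c_j$ and $m_j$ with $1\leq j\leq M$ are zero. For $j\in\mathcal L$, let $u_j:=\epsilon^{M-j}$ if $j$ is odd and $u_j:=\epsilon^{M-j+2}$ if $j$ is even.

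**Lemma 6** (Folding). *Let $\tau_k:=3^{n-1}/(2k+1)$ for $k=0,\dots,(3^n-1)/2$. For small $\epsilon$, the function*

$$\sum_{i,j\in\mathcal L}\bar c_{|i-j|}h_ih_j-2\sum_{j\in\mathcal L}m_jh_j+2\tau\sum_{j\in\mathcal L}u_j|h_j|$$

*has a unique minimiser $h(\tau)$, and $h_8(\tau_k)$ has sign $(-1)^k$ for every $k$.*

**Proof.** No two elements of $\mathcal L$ differ by 10. The matrix of the quadratic form is thus $I+O(\epsilon)$, and the minimiser is unique.

Let $\mathcal S(x,u):=\operatorname{sgn}(x)\max(|x|-u,0)$. The FOC read $h_j=\mathcal S(m_j-\sum_{i\neq j}\bar c_{|i-j|}h_i,\ \tau u_j)$. Fix $\tau$ and substitute $h_j=\epsilon^{M-j}z_j$, with $z_j:=0$ outside $\mathcal L$. For $j\in\mathcal L$, this gives

$$z_j=\mathcal S\Big(\bar m_j+\tfrac32z_{j+1}-6z_{j+3}+3z_{j+4}-\tfrac32z_{j+5}+O(\epsilon^2\|z\|),\ \ \tau\,\mathbb I(j\text{ odd})+O(\epsilon^2)\Big), \tag{A7}$$

where $\bar m_M=1$, $\bar m_{M-1}=-1/2$, and $\bar m_j=0$ otherwise. The first remainder collects the terms with indices below $j$.

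Without the remainders, (A7) is triangular and has a unique solution $z^0$. Since $\mathcal S$ is 1-Lipschitz in each argument, induction from $j=M$ downwards gives $\|z-z^0\|=O(\epsilon^2(1+\|z\|))$. Hence $z\to z^0$ as $\epsilon\to0$.

Write $a_i:=z^0_{M-4i}$ and $b_i:=z^0_{M-4i-1}$. Then $a_0=1$ and $b_0=\mathcal S(1,\tau)$. The remaining equations are

$$a_i=3a_{i-1}-6b_{i-1}\quad(1\leq i\leq n),$$

$$b_i=\mathcal S\big(\tfrac32a_i+3b_{i-1}-\tfrac32a_{i-1},\tau\big)=\mathcal S(a_i,\tau)\quad(1\leq i<n).$$

Thus $z_8^0=a_n=\tau\Lambda^n(1/\tau)$, where $\Lambda^n$ is the $n$th iterate of $\Lambda(x):=3x-6\mathcal S(x,1)$.

The map $\Lambda$ sends $[-3,3]$ onto itself, and there $\sin(\pi\Lambda(x)/6)=\sin(3\pi x/6)$. Since $\sin3\phi$ is a function of $\sin\phi$, iteration gives $\sin(\pi\Lambda^n(x)/6)=\sin(3^n\pi x/6)$. At $x=1/\tau_k\in(0,3]$, this yields $\Lambda^n(1/\tau_k)=3(-1)^k$. ∎

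**Proof of Theorem 2.** The upper bound is part of Lemma 1. By Proposition 1, it suffices to find a DGP for which $s$ alternates strictly in sign at $(3^n+1)/2$ points. By Lemma 3, these signs then persist on a neighbourhood of $\beta^\star$. We use $3M=12n+24\leq p$ lags and set all further coefficients to zero.

*Step 1: a seasonal spectrum.* For $k=1,\dots,M$, let

$$\theta_k:=\frac{(2k-1)\pi}{2M},\qquad\mu_k:=\frac1M\Big(1+2\sum_{j=1}^{10}\bar c_j\cos j\theta_k\Big).$$

As $\epsilon\to0$, we have $M\mu_k\to1-\cos10\theta_k$. This limit is positive because the odd number $5(2k-1)$ is not a multiple of $2M$. Fix $\epsilon$ such that all $\mu_k>0$, $\bar c_{10}<0$, and Lemma 6 applies. Since $\sum_k\cos j\theta_k=0$ for $0<j<2M$, we have $\sum_k\mu_k\cos j\theta_k=\bar c_j$ for $0\leq j\leq M$.

Equip $\mathbb C^M$ with the real inner product $\langle v,\tilde v\rangle:=\sum_k\mu_k\operatorname{Re}(v_k\overline{\tilde v_k})$ and its norm $\|\cdot\|_\mu$. For frequencies $\omega_1,\dots,\omega_M\in(0,\pi)$, put

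$$\xi_j:=(e^{\mathrm ij\omega_k})_k,\qquad Y:=\Big(\frac{e^{\mathrm i\omega_k}}{1-e^{\mathrm i\omega_k}}\Big)_k.$$

The numbers $c_j=\sum_k\mu_k\cos j\omega_k$ and $g_j=\langle Y,\xi_j\rangle$ satisfy (4), and $\langle\xi_i,\xi_j\rangle=c_{|i-j|}$. With these moments and weights $w_j$, criterion (5), up to a constant, and its score become

$$\Big\|\xi_0-\sum_j\delta_j\xi_j\Big\|_\mu^2+2\ell\sum_jw_j|\delta_j|\qquad\text{and}\qquad\Big\langle Y,\ \xi_0-\sum_j\delta_j\xi_j\Big\rangle. \tag{A8}$$

By strict convexity of the squared norm, all minimisers have the same residual and hence the same score.

At $\omega=\theta$, we have $\xi_{2M+j}=-\xi_j$ and $Y=\frac12\sum_{j=1}^{2M}\xi_j$. Moreover,

$$\langle\xi_{2M},\xi_j\rangle=0\ \ (j\in\mathcal L),\qquad g_8=-\bar c_{10}>0,\qquad g_j=0\ \ (j\in\mathcal L\setminus\{8\}),\qquad g_{2M}=\tfrac12. \tag{A9}$$

*Step 2: shifting the frequencies.* Let $\omega_k=\theta_k+\eta f_k$ with real $f_k$. As $\eta\downarrow0$,

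$$(\xi_0+\xi_{2M})/\eta\to v:=(-2\mathrm iMf_k)_k.$$

At $\eta=0$, we have $\langle v,\xi_j\rangle=-2M\sum_k\mu_kf_k\sin j\theta_k$. The matrix $(\sin j\theta_k)_{j,k\leq M}$ is invertible, because $\sin j\theta/\sin\theta$ is a polynomial of degree $j-1$ in $\cos\theta$. Choose $f$ such that $\langle v,\xi_j\rangle=m_j$ for $1\leq j\leq M$. Since $\sin((2M-j)\theta_k)=\sin j\theta_k$, it follows that

$$\langle v,\xi_{2M}\rangle=0,\qquad\langle Y,v\rangle=\sum_{j<M}m_j+\frac{m_M}2=0. \tag{A10}$$

*Step 3: the weights.* Choose $W$ so large that $\sum_{j\in\mathcal L}(Wu_j)^{-1/\gamma}<1$ and $\tau_k/(2W)<|\bar c_{10}h_8(\tau_k)|$ for all $k$. Then

$$P(z):=1+\sum_{j\in\mathcal L}(Wu_j)^{-1/\gamma}z^j$$

has no zero in $|z|\leq1$. Define

$$D^\eta(z)=1-\sum_{j=1}^{3M}d_j^\eta z^j:=P(z)\prod_{k=1}^M(1-2z\cos\omega_k+z^2),\qquad w_j:=|d_j^\eta|^{-\gamma}.$$

As $\eta\downarrow0$, we have $D^\eta(z)\to(1+z^{2M})P(z)$. Hence $w_{2M}\to1$, both $w_j$ and $w_{2M+j}$ tend to $Wu_j$ for $j\in\mathcal L$, and all other weights tend to infinity.

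*Step 4: the limit problem.* Fix $\tau>0$. In (A8), substitute $\delta=-e_{2M}+\eta h$ and $\ell=\eta\tau/W$. Replace $|\delta_{2M}|=|1-\eta h_{2M}|$ by its lower bound $1-\eta h_{2M}$. After subtracting a constant and dividing by $\eta^2$, the criterion becomes

$$\Big\|\frac{\xi_0+\xi_{2M}}\eta-\sum_jh_j\xi_j\Big\|_\mu^2+\frac{2\tau}W\Big(\sum_{j\neq2M}w_j|h_j|-w_{2M}h_{2M}\Big). \tag{A11}$$

In the limit $\eta\downarrow0$, coordinates with infinite weight are forced to zero. By (A9) and (A10), the limit of (A11) in the remaining coordinates is

$$\Big\|v-\sum_{j\in\mathcal L}(h_j-h_{2M+j})\xi_j\Big\|_\mu^2+2\tau\sum_{j\in\mathcal L}u_j\big(|h_j|+|h_{2M+j}|\big)+h_{2M}^2-\frac{2\tau}Wh_{2M}.$$

This function tends to infinity with $\|h\|$. Each of its minimisers has $h_{2M}=\tau/W$ and $h_j-h_{2M+j}=h_j(\tau)$ for $j\in\mathcal L$, with $h(\tau)$ from Lemma 6.

By Lemma 3, the minimisers of (A11) are bounded. For small $\eta$, they thus satisfy $\eta h_{2M}<1$, where the lower bound is exact, so they also minimise the criterion in (A8). By Lemma 3, (A9) and (A10), the score in (A8), divided by $\eta$, converges to

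$$\bar c_{10}\,h_8(\tau)-\frac{\tau}{2W}.$$

At $\tau=\tau_k$, this has sign $(-1)^{k+1}$. Fix $\eta$ so small that the $\omega_k$ are distinct points of $(0,\pi)$ and the score in (A8) has sign $(-1)^{k+1}$ at each $\ell_k:=\eta\tau_k/W$.

*Step 5: a stationary process.* Apply Lemma 4 to $D^\eta$ and $\mu_1,\dots,\mu_M$. Along the resulting DGPs, the autocorrelations $c_j/c_0$ and the weights $|\delta_j^\star|^{-\gamma}$ converge to those in (A8). The limiting weights are positive, so Lemma 3 applies to (5), divided by $c_0$, at $\ell=c_0\ell_k$. With (4), it shows that $s(c_0\ell_k)/c_0$ converges to the score in (A8) at $\ell_k$. For any DGP far enough along the sequence, $s(c_0\ell_k)$ therefore has sign $(-1)^{k+1}$ for all $k=0,\dots,(3^n-1)/2$. ∎
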